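# A Symmetry Threshold for the Geodesic Convexity of the Self-Attention Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Castin, Ablin, Carrillo and Peyré write the Softmax Transformer PDE as the gradient flow of an interaction energy for a twisted Wasserstein distance. They show formally that this energy is not geodesically convex for certain weights, and ask whether convexity can be recovered by restricting the weights or the measures. We determine how far their negative result extends. Restricting the weights never helps: on a ball of radius $R$, the best convexity modulus is always negative, and it has order $-R^2$ for large $R$. Restricting the measures does help, and we find exactly which symmetries work. The energy is semiconvex on the measures invariant under a compact group if and only if the group is *acute*. For a finite group, this means that its Voronoi cones contain no obtuse angle. Under coordinate sign symmetry the energy is convex for all admissible weights. The proofs rest on a sum-of-squares formula for the Hessian. When the value matrix has negative spectrum, this formula also gives a Wasserstein stability constant independent of depth, for arbitrary compactly supported data.

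## 1. Introduction

A Transformer [16] updates a cloud of vectors, called tokens, by repeated self-attention. If depth is treated as time, and normalization and feed-forward layers are left out, the distribution of the tokens solves the Transformer PDE [14, 8, 5]

$$
\partial_t\mu+\operatorname{div}(\mu\Gamma_\mu)=0,\qquad \Gamma_\mu(x)=\frac{\int Vy\,e^{Ax\cdot y}\,d\mu(y)}{\int e^{Ax\cdot y}\,d\mu(y)}. \tag{1.1}
$$

Here $V$ is the value matrix and $A=K^\top Q$ is built from the key and query matrices.

**Gradient flow structure.** We call constant weights *admissible* if $A$ is symmetric and invertible and $B=-VA^{-1}$ is symmetric positive definite. Building on [9], Castin, Ablin, Carrillo and Peyré [5, §5.4] observe that (1.1) is then the gradient flow of

$$
\mathcal F(\mu)=\frac12\iint e^{Ax\cdot y}\,d\mu(x)\,d\mu(y)
$$

for a distance $d_{A,V}$ that weights kinetic energy by the Softmax denominator. Burger et al. [3] construct such distances rigorously on compact manifolds. Multi-head and inertial versions are studied in [11, 15].

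**Geodesic convexity.** Convexity along geodesics is the usual source of contraction estimates for gradient flows [1]. A formal computation at Dirac masses in [5] shows that $\mathcal F$ is not convex if $A$ commutes with $B$ and $V$ has a positive eigenvalue. The authors leave open the remaining weights, and convexity on smaller classes of measures. On the sphere, [3] also works without geodesic convexity. We know of no earlier convexity result for $\mathcal F$ in this geometry.

**Stability in depth.** Equation (1.1) is stable in Wasserstein distance for compactly supported data [8, 5], but the constant obtained in [5] is triply exponential in $t$. When $V$ has negative spectrum, finitely many tokens are known to converge to the origin [8, 13]. Those convergence results do not compare two solutions.

We prove the following for admissible weights.

- **i)** The Hessian of $\mathcal F$ is a kernel term, plus squares, plus one term that compares a token with the result of *two* attention steps. We also construct unique minimizing geodesics, so that our counterexamples are rigorous. (Section 2)
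- **ii)** On measures invariant under a compact group $H$, the energy is semiconvex if and only if $H$ is acute. It is convex if, in addition, $H$ contains the sign of $A$. In the plane with $A=I_2$, rotational symmetry of order 4 gives convexity, while order 3 does not even give semiconvexity. A finite acute group has at least $2^{d/2}$ elements. (Sections 3.1 and 3.2)
- **iii)** Without symmetry, $\mathcal F$ is not convex on any ball, whatever the weights. For $A\succ0$ we find the exact asymptotics of the best modulus. (Section 3.3)
- **iv)** The stability constant of (1.1) on all data in a ball is bounded in $t$ if and only if $V$ has negative spectrum. For symmetric data as in ii), the flow is non-expansive whatever the spectrum. (Section 4)

We differentiate the action along the flow as in Otto–Westdickenberg [12] and Daneri–Savaré [6]. This method was applied to local nonlinear mobilities in [4].

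### 1.1. Notations

$B_R$ is the closed ball of radius $R$ and $\|\cdot\|$ is the operator norm. $\mathcal P_c$ is the set of compactly supported probability measures on $\mathbb R^d$, and $W_2$ is the Wasserstein distance. A prime denotes an independent copy of a random variable, and $\mathbb E'$ is the expectation over that copy. Integrals $dh$ are against the Haar probability measure. For $\mu\in\mathcal P_c$, we write $S_t\mu$ for the unique global solution of (1.1) starting from $\mu$, which is given by [5, Theorem 3.1].

## 2. The Twisted Distance and the Hessian of the Energy

The substitution $x=B^{1/2}\tilde x$ replaces $A$ by $B^{1/2}AB^{1/2}$, $B$ by $I_d$, and $V$ by a conjugate matrix. **We therefore assume from now on that $V=-A$.** Thus $A\succ0$ means that $V$ has negative spectrum. Set $J=\operatorname{sign}(A)$, $G(x,y)=e^{Ax\cdot y}$, and

$$
Z_\mu(x)=\int G(x,y)\,d\mu(y),\qquad P_\mu f(x)=\frac{\int f(y)G(x,y)\,d\mu(y)}{Z_\mu(x)},\qquad b_\mu=\nabla\log Z_\mu=-\Gamma_\mu .
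$$

The function $\log Z_\mu$ is convex. The central quantity of this paper is

$$
q_\mu(x)=Ax\cdot P_\mu b_\mu(x)=Ax\cdot A\,(P_\mu^2\,\mathrm{id})(x).
$$

### 2.1. Paths and Geodesics

The squared distance $d_{A,V}^2$ of [5] is the infimum of $\int_0^1\!\int Z_{\rho_s}|u_s|^2\,d\rho_s\,ds$ over solutions of $\partial_s\rho+\operatorname{div}(\rho u)=0$ with given endpoints. We take these solutions to have finite kinetic energy.

By the superposition principle [1, Theorem 8.2.1] and Jensen's inequality, one may equivalently minimize over *paths*. A path is a random absolutely continuous curve $(X_s)_{s\in[0,1]}$ with $\mathbb E\int_0^1|\dot X_s|^2ds<\infty$. Its marginals are denoted $\rho_s$, and its action is

$$
\mathcal A(X)=\mathbb E\int_0^1G(X_s,X'_s)\,|\dot X_s|^2\,ds .
$$

Let $H\subset O(d)$ be a closed subgroup commuting with $A$, and let $\mathcal P_c^H$ be the set of $H$-invariant measures in $\mathcal P_c$. For such a measure, $Z_\mu$ is invariant and $b_\mu$ is equivariant. By uniqueness, $S_t$ preserves $\mathcal P_c^H$.

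An *$H$-path* is a path whose marginals are all $H$-invariant. Replacing $X$ by $hX$, with $h$ an independent uniform element of $H$, changes neither its marginals nor its action. We may thus assume that the whole law of an $H$-path is invariant.

Let $d_H(\mu,\nu)^2$ be the infimum of $\mathcal A$ over $H$-paths from $\mu$ to $\nu$. An *$H$-geodesic* is a bounded minimizer.

**Definition 2.1.** The *modulus* $\lambda_H(R)$ is the supremum of the $\lambda\in\mathbb R$ such that every $H$-geodesic with values in $B_R$ satisfies

$$
\mathcal F(\rho_s)\le(1-s)\mathcal F(\rho_0)+s\mathcal F(\rho_1)-\tfrac\lambda2s(1-s)\,d_H(\rho_0,\rho_1)^2,\qquad 0\le s\le 1. \tag{2.1}
$$

We say that $\mathcal F$ is *semiconvex* on $\mathcal P_c^H$ if $\inf_R\lambda_H(R)>-\infty$, and *convex* if this infimum is nonnegative. For the trivial group, $d_H=d_{A,V}$ and we write $\lambda(R)$.

**Lemma 2.2.** *Assume that $H$ fixes no nonzero vector, and let $\mu,\nu\in\mathcal P_c^H$ be supported in $B_R$. Then they are joined by an $H$-geodesic, every minimizing $H$-path stays in $B_R$, and*

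$$
W_2(\mu,\nu)\le d_H(\mu,\nu)\le e^{\|A\|R^2/2}\,W_2(\mu,\nu).
$$

The proof is in Appendix A.1.

### 2.2. A Sum-of-Squares Formula

Let $X$ be a bounded random vector with law $\mu$, and let $w$ be a square-integrable random vector. Write $b=b_\mu(X)$ and

$$
\langle f\rangle=\mathbb E\,[G(X,X')f],\qquad \|w\|_X^2=\langle|w|^2\rangle .
$$

The derivative of the map $X\mapsto b_{\mathrm{Law}(X)}(X)$ in the direction $w$ is

$$
L_Xw=\frac{1}{Z_\mu(X)}\,\mathbb E'\Big[G(X,X')\Big(Aw'+(AX'-b)\,(w\cdot AX'+w'\cdot AX)\Big)\Big].
$$

Let $\operatorname{Hess}_X(w)$ be half the derivative of $\|w\|_X^2$ when $(X,w)$ moves with velocity $(b,L_Xw)$:

$$
\operatorname{Hess}_X(w)=\langle w\cdot L_Xw\rangle+\tfrac12\big\langle|w|^2(b\cdot AX'+b'\cdot AX)\big\rangle .
$$

**Lemma 2.3.** *We have*

$$
\begin{aligned}
\operatorname{Hess}_X(w)={}&\langle w\cdot Aw'\rangle+\tfrac12\big\langle\big(w\cdot(AX'-b)+w'\cdot AX\big)^2\big\rangle\\
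&+\tfrac12\big\langle|w|^2|b|^2-(w\cdot b)^2\big\rangle+\tfrac12\big\langle|w|^2q_\mu(X)\big\rangle .
\end{aligned} \tag{2.2}
$$

*The second and third terms are nonnegative. The first is at least $-\|A\|\,\|w\|_X^2$. It is nonnegative if $(JX,Jw)$ has the law of $(X,w)$, and in particular if $A\succ0$.*

*Proof.* Set $\alpha=w\cdot(AX'-b)$, $\beta=w\cdot b$ and $\gamma=w'\cdot AX$. Since $\mathbb E'[G\alpha]=0$, we have $\langle\alpha\beta\rangle=0$. Therefore

$$
\operatorname{Hess}_X(w)=\langle w\cdot Aw'\rangle+\langle\alpha\gamma\rangle+\langle\alpha^2\rangle+\tfrac12\big\langle|w|^2(|b|^2+q_\mu(X))\big\rangle . \tag{2.3}
$$

Exchanging the two copies gives $\langle\gamma^2\rangle=\langle(\alpha+\beta)^2\rangle=\langle\alpha^2\rangle+\langle\beta^2\rangle$. Hence $\langle\alpha\gamma+\alpha^2\rangle=\frac12\langle(\alpha+\gamma)^2\rangle-\frac12\langle\beta^2\rangle$, which proves (2.2).

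The general bound on the first term is Cauchy–Schwarz. Under the symmetry assumption, replace $(X',w')$ by $(JX',Jw')$. With $T=(AJ)^{1/2}$, this gives

$$
\langle w\cdot Aw'\rangle=\mathbb E\big[e^{TX\cdot TX'}\,Tw\cdot Tw'\big]=\sum_{k\ge0}\frac1{k!}\Big|\mathbb E\big[(TX)^{\otimes k}\otimes Tw\big]\Big|^2\ge0. \qquad\square
$$

For deterministic $X=z$ and $w$, (2.2) equals $e^{Az\cdot z}(w\cdot Aw+|Az|^2|w|^2)$. This agrees with the computation at Dirac masses in [5].

The next two propositions, proved in Appendices A.2 and A.3, connect $\operatorname{Hess}$ with actual geodesics.

**Proposition 2.4.** *Let $X$ be a bounded path.*

1. *If $X$ is an $H$-geodesic, then $\|\dot X_s\|_{X_s}=d_H(\rho_0,\rho_1)$ for a.e. $s$, and $\frac{d^2}{ds^2}\mathcal F(\rho_s)=\operatorname{Hess}_{X_s}(\dot X_s)$ in the sense of distributions.*
2. *Let $X_s^t$ be the image of $X_s$ under the characteristic flow of $t\mapsto S_t\rho_s$. Then $X^t$ is a bounded path and, for a.e. $s$,*
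$$
\frac{d}{dt}\|\dot X_s^t\|^2_{X_s^t}=-2\operatorname{Hess}_{X^t_s}(\dot X^t_s).
$$

**Proposition 2.5.** *Let $X_0$ have law $\mu\in\mathcal P_c^H$, let $\psi\in C_c^\infty(\mathbb R^d)$ be $H$-invariant, and set $w=\nabla\psi(X_0)/Z_\mu(X_0)$. For small $\varepsilon>0$ there is an $H$-path $X^\varepsilon$ starting at $X_0$ such that $\dot X^\varepsilon_s/\varepsilon\to w$ uniformly as $\varepsilon\to0$. Its law is the unique minimizer of $\mathcal A$ among all paths with the same end marginals, symmetric or not.*

All our counterexamples come from Proposition 2.5. They are therefore unique geodesics for both $d_H$ and $d_{A,V}$.

## 3. Geodesic Convexity

### 3.1. Acute Groups

**Definition 3.1.** A vector $y$ *exposes* $x$ if $hx\cdot y<x\cdot y$ for every $h\in H$ with $hx\ne x$. The group $H$ is *acute* if $x\cdot z\ge0$ whenever $x$ and $z$ are exposed by the same vector.

If $e$ is fixed by $H$, then $e$ and $-e$ are exposed by every vector. So an acute group fixes no nonzero vector.

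For finite $H$, consider the Voronoi cone

$$
\mathcal C(y)=\{x:\ x\cdot y\ge x\cdot hy\ \text{ for all }h\in H\},
$$

where $y$ has trivial stabilizer. The set of vectors exposed by $y$ lies between this cone and its interior. Exposure is an open condition on $y$, and vectors with trivial stabilizer are dense. Hence *a finite group is acute exactly when all these cones have angular diameter at most $\pi/2$*. The same cones are used in [10] to characterize reflection groups.

This gives the following examples.

- The group $\{\pm1\}^d$ of coordinate sign changes is acute, since its cones are orthants.
- More generally, every finite reflection group without nonzero fixed vectors is acute. Its cones are Weyl chambers, whose edges make non-obtuse angles.
- The rotation group of order $k$ in the plane is acute if and only if $k\ge4$.
- The group $\{\pm I_d\}$ is acute if and only if $d=1$.

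The infinite group $O(d)$ is also acute, directly from the definition.

**Proposition 3.2.** *A finite acute subgroup of $O(d)$ has at least $2^{d/2}$ elements.*

The proof is in Appendix B. Sign changes show that exponential order is attained.

### 3.2. The Classification

**Theorem 3.3.** *Let the weights be admissible, and let $H\subset O(d)$ be a closed subgroup commuting with $A$.*

1. *If $H$ is acute, then $-\|A\|\le\lambda_H(R)\le0$ for all $R>0$. If moreover $J\in H$, which is automatic when $A\succ0$, then $\lambda_H(R)=0$.*
2. *If $H$ is not acute, there is $c>0$ such that, for all large $R$,*
$$
-\|A\|-\tfrac12\|A\|^2R^2\le\lambda_H(R)\le-cR^2 .
$$

*In particular, $\mathcal F$ is semiconvex on $\mathcal P_c^H$ if and only if $H$ is acute.*

The sign changes in an eigenbasis of $A$ form an acute group that commutes with $A$ and contains $J$. So **for all admissible weights, $\mathcal F$ is geodesically convex on the measures that are even in each coordinate of that basis**. This includes the weights for which [5] disproves convexity. By contrast, central symmetry does not even give semiconvexity when $d\ge2$.

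*Proof.* **Step 1: a general lower bound.** Combine Lemma 2.3 with Proposition 2.4(1), applied to a geodesic with invariant law. This gives

$$
\lambda_H(R)\ge-\|A\|\,\mathbf 1_{J\notin H}+\tfrac12\inf_{\mu,x}q_\mu(x), \tag{3.1}
$$

where $x\in B_R$ and $\mu\in\mathcal P^H_c$ is supported in $B_R$. Since $|q_\mu|\le\|A\|^2R^2$ there, the lower bound in part 2 follows.

**Step 2: acute groups have $q_\mu\ge0$.** Let $f$ be a differentiable, convex, $H$-invariant function. For $\delta>0$, set $x=\nabla f(y)+\delta y$. By convexity and invariance,

$$
hx\cdot y-x\cdot y=x\cdot(h^{-1}y-y)\le-\tfrac\delta2|h^{-1}y-y|^2 .
$$

The left side can vanish only if $hy=y$, and then $hx=x$ by equivariance of $\nabla f$. Thus $y$ exposes $x$. Letting $\delta\to0$, we find that if $H$ is acute, any two such functions satisfy

$$
\nabla f(y)\cdot\nabla g(y)\ge0\qquad\text{for all }y. \tag{3.2}
$$

Now let $\mu\in\mathcal P_c^H$ and $\bar G(x,y)=\int_HG(x,hy)\,dh$. In the integral defining $q_\mu$, replace $y$ by $hy$ and average over $h$:

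$$
Z_\mu(x)q_\mu(x)=\int Ax\cdot b_\mu(y)\,G(x,y)\,d\mu(y)=\int\nabla_y\bar G(x,y)\cdot\nabla\log Z_\mu(y)\,d\mu(y).
$$

Both $\bar G(x,\cdot)$ and $\log Z_\mu$ are convex and invariant, so (3.2) gives $q_\mu\ge0$. With (3.1), this proves the lower bounds in part 1.

**Step 3: testing with a light orbit.** Let $\nu\in\mathcal P_c^H$ and $x_*\notin\operatorname{Supp}\nu\cup\{0\}$, with $x_*$ and $\operatorname{Supp}\nu$ in the interior of $B_R$. We claim that

$$
\lambda_H(R)\le\|\nabla^2\log Z_\nu(x_*)\|+\tfrac12\big(|b_\nu(x_*)|^2+q_\nu(x_*)\big). \tag{3.3}
$$

Let $\sigma_x$ denote the invariant probability measure on the orbit $Hx$, and set $\mu=(1-\eta)\nu+\eta\,\sigma_{x_*}$. Choose an invariant $\psi\in C_c^\infty$ equal to $|x|^2/2$ near $Hx_*$ and to $0$ near $\operatorname{Supp}\nu$. Let $X\sim\mu$ and $w=\nabla\psi(X)/Z_\mu(X)$.

As $\eta\to0$, the quantity $\|w\|_X^2$ has exact order $\eta$. The first two terms of (2.3) contain both $w$ and $w'$, so they are $O(\eta^2)$. The third term is $\langle w\cdot\nabla^2\log Z_\mu(X)w\rangle$. Hence $\limsup_{\eta\to0}\operatorname{Hess}_X(w)/\|w\|_X^2$ is at most the right side of (3.3).

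Take any $\lambda$ larger than that right side. Fix a small $\eta$, and then a small $\varepsilon$ in Proposition 2.5. By continuity, the resulting geodesic stays in $B_R$ and satisfies $\operatorname{Hess}_{X_s}(\dot X_s)<\lambda\|\dot X_s\|_{X_s}^2$ for all $s$. By Proposition 2.4(1), it violates (2.1). This proves (3.3).

The choice $\nu=\delta_0$ gives $\lambda_H(R)\le0$, which completes part 1.

**Step 4: an obtuse triple.** Suppose that $H$ is not acute. We first find $\xi,y,z$ such that

$$
\xi\text{ exposes }y,\qquad y\text{ exposes }z,\qquad \xi\cdot z<0,\qquad \theta:=y\cdot z>0 .
$$

If $H$ fixes some $e\ne0$, take $y=z=e$ and $\xi=-e$.

Otherwise, choose $x,z$ exposed by some $y$, with $x\cdot z<0$. Set $\xi=x+\delta y$, with $\delta>0$ so small that $\xi\cdot z<0$. Since $\xi\cdot(hy-y)\le-\frac\delta2|hy-y|^2$, the vector $\xi$ exposes $y$. The function $h\mapsto hz\cdot y$ has mean zero, and it is not constant because $z$ is exposed and not fixed. So its maximum $y\cdot z$ is positive.

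These properties survive positive rescalings. First shrink $\xi$, and then enlarge $z$, so that

$$
|A^{-1}\xi|<|y|<|A^{-1}z|,\qquad |\xi|\,|A^{-1}z|<\tfrac\theta4,\qquad \|A\|\,|y|^2<\tfrac\theta2,\qquad |Ay|^2+\xi\cdot z<0 .
$$

The second inequality is unaffected by rescaling $z$. Together with the first, it gives $|\xi|\,|y|<\theta/4$.

**Step 5: a chain of three orbits.** For large $\ell$, take

$$
\nu\ \propto\ \sigma_{\ell y}+e^{-\ell^2\theta/2}\,\sigma_{\ell A^{-1}z},\qquad x_*=\ell A^{-1}\xi .
$$

The *attention measure* of a point $x$ is $G(x,\cdot)\,\nu/Z_\nu(x)$. After rescaling by $1/\ell$, it is proportional to $e^{\ell^2f}(\sigma_y+\sigma_{A^{-1}z})$ for some exponent $f$. We use Laplace's principle: if $f$ converges uniformly on the two orbits to a continuous function with a unique maximizer, then this measure concentrates at the maximizer.

- For $x=x_*$, the exponent on the first orbit is $\xi\cdot hy$. It is maximal only at $y$, where it exceeds $-\theta/4$. On the second orbit it is $\xi\cdot hA^{-1}z-\theta/2<-\theta/4$. So the measure concentrates at $y$.
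- For $x=\ell y_\ell$ with $y_\ell\to y$, the limiting exponent on the first orbit is at most $\|A\||y|^2<\theta/2$. On the second orbit it is $y\cdot hz-\theta/2$, which attains its maximum $\theta/2$ only at $A^{-1}z$. So the measure concentrates at $A^{-1}z$, and $b_\nu(\ell y_\ell)/\ell\to z$.

The matrix $\nabla^2\log Z_\nu(x_*)$ is the covariance of the attention measure of $x_*$, pushed forward by $A$. It follows that

$$
\ell^{-2}\nabla^2\log Z_\nu(x_*)\to0,\qquad \ell^{-1}b_\nu(x_*)\to Ay,\qquad \ell^{-2}q_\nu(x_*)\to\xi\cdot z .
$$

The right side of (3.3) is therefore asymptotic to $\frac12\ell^2(|Ay|^2+\xi\cdot z)$, which is negative. All three orbits lie in the ball of radius $\ell|A^{-1}z|$. Taking $\ell=R/(2|A^{-1}z|)$ proves part 2. $\square$

**Remark 3.4.** Along a token trajectory of (1.1), $\frac{d}{dt}\log Z_\mu=-|b_\mu|^2-q_\mu$. In Step 5, a token attends to a second token, which attends to a third one whose query is at an obtuse angle with that of the first. This makes the Softmax denominator of the first token grow, and stretches the metric around it. Acute symmetry is exactly what excludes such chains.

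### 3.3. Measures Without Symmetry

**Theorem 3.5.** *For all admissible weights and all $R>0$,*

$$
-\|A\|-\tfrac12\|A\|^2R^2\le\lambda(R)\le-\tfrac18\|A\|^2R^2 .
$$

*If $A\succ0$, then $\lambda(R)\sim-\frac12\|A\|^2R^2$ as $R\to\infty$.*

*Proof.* The lower bound is (3.1). Let $e$ be a unit eigenvector of $A$ with $|Ae|=\|A\|$. Apply (3.3) with $\nu=\delta_{re/2}$ and $x_*=-re$, where $0<r<R$. The right side equals $-\|A\|^2r^2/8$. Let $r\to R$.

Now assume $A\succ0$, and fix $\delta\in(0,1)$. Take $r=R-1$, $\nu=\frac12(\delta_{\delta re}+\delta_{re})$ and $x_*=-re$. As $R\to\infty$, the attention of $x_*$ concentrates on $\delta re$, and that of $\delta re$ concentrates on $re$. The right side of (3.3) is then asymptotic to $\frac12(\delta^2-1)\|A\|^2R^2$. Let $\delta\to0$. $\square$

Thus the negative result of [5] needs neither its commutation assumption nor its sign assumption. It even holds on arbitrarily small balls around $\delta_0$ when $A\succ0$, although $\delta_0$ is then the global minimizer of $\mathcal F$.

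## 4. Stability Uniformly in Depth

### 4.1. Symmetric Data

**Corollary 4.1.** *Let $H$ be acute and commute with $A$. Set $\omega=0$ if $J\in H$, and $\omega=\|A\|$ otherwise. For $\mu,\nu\in\mathcal P_c^H$ supported in $B_R$ and all $t\ge0$,*

$$
d_H(S_t\mu,S_t\nu)\le e^{\omega t}d_H(\mu,\nu),\qquad W_2(S_t\mu,S_t\nu)\le e^{\omega t+\|A\|R^2/2}\,W_2(\mu,\nu).
$$

*Proof.* Take an $H$-geodesic $X$ from $\mu$ to $\nu$ with invariant law. The characteristic flows are equivariant, so $X^t$ also has invariant law. By Proposition 2.4(2), Lemma 2.3 and Step 2 above, $\mathcal A(X^t)\le e^{2\omega t}\mathcal A(X)$. This is the first bound, and Lemma 2.2 gives the second. $\square$

### 4.2. Arbitrary Data

Without symmetry, convexity fails by Theorem 3.5. For $A\succ0$, however, (2.2) attributes the entire failure to $q_\mu$, and this term is integrable in time.

**Lemma 4.2.** *Assume $A\succ0$, and let $R>0$. There are $R',C$, depending only on $A$ and $R$, such that every $\mu$ supported in $B_R$ satisfies*

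$$
\operatorname{Supp}S_t\mu\subset B_{R'}\quad\text{for all }t\ge0,\qquad\int_0^\infty\sup_{B_{R'}}|q_{S_t\mu}|\,dt\le C .
$$

The proof is in Appendix C.

**Theorem 4.3.** *For admissible weights, let $C(t,R)$ be the smallest constant such that*

$$
W_2(S_t\mu,S_t\nu)\le C(t,R)\,W_2(\mu,\nu)
$$

*for all $\mu,\nu$ supported in $B_R$.*

1. *If $V$ has negative spectrum, then $C(t,R)\ge 1$ for all $t$, and $\sup_{t\ge0}C(t,R)<\infty$.*
2. *If $V$ has an eigenvalue $v>0$, then $C(t,R)\ge e^{vt}$.*

*Proof.* Assume $A\succ0$. Let $(X_0,X_1)$ be an optimal coupling of $\mu$ and $\nu$, and set $X_s=(1-s)X_0+sX_1$. Each $\rho_s$ is supported in $B_R$. By Proposition 2.4(2) and Lemma 2.3,

$$
\frac{d}{dt}\|\dot X_s^t\|_{X_s^t}^2\le\Big(\sup_{B_{R'}}|q_{S_t\rho_s}|\Big)\|\dot X_s^t\|_{X_s^t}^2 .
$$

Apply Grönwall's inequality for each $s$, and use $e^{-\|A\|R'^2}\le G\le e^{\|A\|R'^2}$ on $B_{R'}\times B_{R'}$. With Lemma 4.2, this yields

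$$
W_2(S_t\mu,S_t\nu)^2\le\int_0^1\mathbb E|\dot X_s^t|^2\,ds\le e^{C+2\|A\|R'^2}\,W_2(\mu,\nu)^2 .
$$

For the lower bound, let $e$ be a unit vector with $Ae=ae$. The measure $\frac12(\delta_{re}+\delta_{-re})$ evolves by $\dot r=-ar\tanh(ar^2)$, while $\delta_0$ is stationary. Letting $r(0)\to0$ gives $C(t,R)\ge1$. Part 2 follows from $S_t\delta_z=\delta_{e^{tV}z}$. $\square$

In case 1, the mean-field limit therefore holds uniformly in depth and with no loss of rate. Any empirical approximation $\mu^n$ of $\mu$ in $B_R$ satisfies $\sup_tW_2(S_t\mu^n,S_t\mu)\le C(R)\,W_2(\mu^n,\mu)$.

## 5. Conclusion

The geodesic convexity of the self-attention energy is governed by the angle between the query of a token and the query reached after two attention steps. No admissible choice of weights controls this angle, and a symmetry group controls it exactly when it is acute. Even without symmetry, the same description gives stability independent of depth when $V$ has negative spectrum.

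Our results concern constant admissible weights and compactly supported measures. We have not determined the exact value of $\lambda_H(R)\in[-\|A\|,0]$ for acute groups that do not contain $J$, nor the optimal dependence on $R$ in Theorem 4.3.

## Appendix A. Proofs of Section 2

### A.1. Proof of Lemma 2.2

For an $H$-path, $G$ can be replaced in the action by the symmetric kernel $\bar G(x,y)=\int_H G(x,hy)\,dh$. Since $H$ fixes no nonzero vector, $\int_H hy\,dh=0$. The convex function $r\mapsto\bar G(rx,y)$ thus has value $1$ and derivative $0$ at $r=0$. So $\bar G\ge1$, and $\bar G$ is nondecreasing along rays in each variable.

The first fact gives $W_2\le d_H$. For the upper bound, average an optimal coupling over the diagonal action of $H$ and interpolate linearly.

Let $\Pi$ be the projection onto $B_R$. It is radial and equivariant, and it strictly reduces nonzero speeds outside $B_R$. For an $H$-path from $\mu$ to $\nu$ with finite action, we get $\mathcal A(\Pi X)\le\mathcal A(X)$. The inequality is strict unless $X$ stays in $B_R$ almost surely.

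We may therefore choose a minimizing sequence with values in $B_R$. Its kinetic energies are bounded, so its laws are tight on $C([0,1],B_R)$. The functional $(\gamma,\gamma')\mapsto\int_0^1G(\gamma,\gamma')|\dot\gamma|^2ds$ is lower semicontinuous for uniform convergence. Hence any weak limit point is an $H$-geodesic. $\square$

### A.2. Proof of Proposition 2.4

Equip the bounded paths on a fixed probability space with the complete norm $\|X\|_{L^\infty}+\|\dot X\|_{L^2}$. The action is $C^1$ on this space. Set $\mathbf b(X)_s=b_{\rho_s}(X_s)$. By Fubini's theorem and the chain rule, $\mathbf b(X)$ is a bounded path with velocity $L_{X_s}\dot X_s$.

*Part 1.* Let $\varphi\in C_c^\infty(0,1)$. The path $X+r\varphi\,\mathbf b(X)$ is an $H$-path with the same endpoints as $X$. Its action is minimal at $r=0$, so

$$
\int_0^1\varphi\,\operatorname{Hess}_{X_s}(\dot X_s)\,ds+\int_0^1\dot\varphi\,\langle\dot X_s\cdot\mathbf b(X)_s\rangle\,ds=0 .
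$$

Since $\frac{d}{ds}\mathcal F(\rho_s)=\langle\dot X_s\cdot\mathbf b(X)_s\rangle$, this is the formula for the second derivative. The variations $X_{s+r\varphi(s)}$ give $\int_0^1\dot\varphi\,\|\dot X_s\|_{X_s}^2\,ds=0$, so the speed is constant.

*Part 2.* On bounded subsets of $L^\infty$, the operator $L_X$ is bounded on $L^2$ and depends on $X$ in a Lipschitz way. Hence $\mathbf b$ is locally Lipschitz on the space of bounded paths.

The solution of $\partial_tX^t=-\mathbf b(X^t)$ is global, because $\|\mathbf b(X)\|_{L^\infty}\le\|A\|\,\|X\|_{L^\infty}$ and the equation for the velocity is linear:

$$
\partial_t\dot X_s^t=-L_{X_s^t}\dot X_s^t .
$$

The law of $X_s^t$ solves (1.1), so it equals $S_t\rho_s$. The claimed identity is now the definition of $\operatorname{Hess}$. $\square$

### A.3. Proof of Proposition 2.5

The constants $c,C>0$ below do not depend on $\varepsilon$.

**Step 1: construction.** Set $Z_s(x)=\mathbb E\,G(x,X_s)$ and $U_s(x)=\mathbb E[G(x,X_s)|\dot X_s|^2]$. The Euler–Lagrange equations of $\mathcal A$ are

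$$
p_s=Z_s(X_s)\dot X_s,\qquad 2\dot p_s=\nabla Z_s(X_s)\,|\dot X_s|^2+\nabla U_s(X_s). \tag{A.1}
$$

View $(X_s,p_s)$ as a function of the starting point. Then (A.1) is a smooth ODE in $C(\operatorname{Supp}\mu,\mathbb R^{2d})$. Solve it for a short time from $(\mathrm{id},\nabla\psi)$. By uniqueness, the solution is equivariant.

Each particle is a characteristic of the smooth Hamiltonian $|p|^2/(2Z_s(x))-U_s(x)/2$. The method of characteristics [7, §3.2] gives, for small $s$, a smooth solution $\psi_s$ of the corresponding Hamilton–Jacobi equation near $\operatorname{Supp}\mu$, with $\psi_0=\psi$ and $p_s=\nabla\psi_s(X_s)$. After a cutoff, $\psi_s$ is bounded in $C^2(\mathbb R^d)$ uniformly in $s$.

The path $X^\varepsilon_s=X_{\varepsilon s}$ again solves (A.1), and $\dot X^\varepsilon/\varepsilon\to w$ uniformly. We denote it by $X$ from now on. It satisfies $|\dot X|\le C\varepsilon$ and $p_1=\nabla\phi(X_1)$, where $\phi=\varepsilon\psi_\varepsilon$ has $\|\phi\|_{C^2}\le C\varepsilon$.

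**Step 2: an a priori bound on competitors.** Let $Y$ have the same end marginals as $X$, with $\mathcal A(Y)\le\mathcal A(X)\le C\varepsilon^2$. Since $X$ is a function of its starting point, we can arrange that $X_0=Y_0$. Let $\tau$ be the first time at which $|Y_s-X_s|=1$, with $\tau=\infty$ if there is none. Set

$$
D_s=(Y-X)_{s\wedge\tau},\qquad N^2=\mathbb E\int_0^1|\dot D_s|^2ds,\qquad\pi(s)=\mathbb P(\tau\le s).
$$

Then $\pi(1)\le\mathbb E\sup_s|D_s|^2\le N^2$.

Let $s_*=\sup\{s\le1:\pi(s)\le1/2\}$. For $s<s_*$, at least half of the mass of $Y_s$ lies in a fixed ball. So $\mathbb E'G(Y_s,Y_s')\ge c$ on $\{s<\tau\}$, and

$$
\pi(s_*)\le\mathbb E\int_0^{s_*}|\dot D_s|^2ds\le C\varepsilon^2 .
$$

For small $\varepsilon$, right-continuity of $\pi$ forces $s_*=1$. Thus $N\le C\varepsilon$.

**Step 3: comparison.** The bounded path $\tilde Y=X+D$ equals $Y$ before $\tau$, and has velocity $\dot X$ afterwards. The integrands of $\mathcal A(\tilde Y)$ and $\mathcal A(Y)$ agree when $s<\tau\wedge\tau'$. Therefore

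$$
\mathcal A(\tilde Y)-\mathcal A(Y)\le C\,\mathbb E\int_0^1(\mathbf 1_{s\ge\tau}+\mathbf 1_{s\ge\tau'})\,|\dot{\tilde Y}_s|^2ds\le C\varepsilon^2\pi(1)\le C\varepsilon^2N^2 .
$$

Next expand $G(\tilde Y,\tilde Y')\,|\dot X+\dot D|^2$ in $D$, using $|D|\le1$ and $|\dot X|\le C\varepsilon$. By (A.1), the linear terms integrate to a boundary term, and

$$
\mathcal A(\tilde Y)\ge\mathcal A(X)+2\,\mathbb E[\nabla\phi(X_1)\cdot D_1]+(c-C\varepsilon)N^2 .
$$

We have $\mathbb E\,\phi(Y_1)=\mathbb E\,\phi(X_1)$, and $Y_1=X_1+D_1$ outside an event of probability $\pi(1)$. Taylor's formula then gives

$$
\big|\mathbb E[\nabla\phi(X_1)\cdot D_1]\big|\le C\varepsilon\big(\mathbb E|D_1|^2+\pi(1)\big)\le C\varepsilon N^2 .
$$

Altogether, $0\ge\mathcal A(Y)-\mathcal A(X)\ge(c-C\varepsilon)N^2$. For small $\varepsilon$ this forces $N=0$, so $Y=X$. $\square$

## Appendix B. Proofs of Section 3

*Proof of Proposition 3.2.* Let $\mathcal C=\mathcal C(y)$, where $y$ has trivial stabilizer. Its images under $H$ tile $\mathbb R^d$. So the functions $f=e^{-|\cdot|^2/2}\mathbf 1_{\mathcal C}$ and $g=e^{-|\cdot|^2/2}\mathbf 1_{-\mathcal C}$ both have integral $(2\pi)^{d/2}/|H|$.

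For $x\in\mathcal C$ and $z\in-\mathcal C$, acuteness gives $x\cdot z\le0$. Hence $e^{-|(x+z)/2|^2}\ge\sqrt{f(x)g(z)}$ for all $x,z$. By the Prékopa–Leindler inequality,

$$
\pi^{d/2}=\int e^{-|u|^2}du\ge\Big(\int f\int g\Big)^{1/2}=\frac{(2\pi)^{d/2}}{|H|}. \qquad\square
$$

## Appendix C. Proofs of Section 4

*Proof of Lemma 4.2.* The constants depend only on $A$ and $R$. Let $X\sim S_t\mu$, and set

$$
m=\mathbb EX,\qquad M=\mathbb E|X|^2,\qquad\mathcal E=\langle1\rangle-1,\qquad N=\langle AX\cdot X'\rangle,\qquad\mathcal D=\langle|b|^2\rangle .
$$

We have $\dot{\mathcal E}=-2\mathcal D$, so $\mathcal E\le e^{\|A\|R^2}$ and $\int_0^\infty\mathcal D\,dt\le C$.

The numbers $e_k=\mathbb E[(AX\cdot X')^k]/k!$ are nonnegative. They satisfy $\mathcal E=\sum_{k\ge1}e_k$ and $N=\sum_{k\ge1}ke_k$. Moreover, $e_2$ is half the squared Frobenius norm of $A^{1/2}\mathbb E[XX^\top]A^{1/2}$. Hence

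$$
cM^2\le\mathcal E\le N. \tag{C.1}
$$

**Step 1: two moment inequalities.** We use the Bargmann–Fock product [2], defined by a sum over multi-indices:

$$
(f,g)=\sum_{\alpha}\frac{\partial^\alpha f(0)\,\partial^\alpha g(0)}{\alpha!}.
$$

For this product, $\partial_k$ is adjoint to multiplication by $x_k$, and $(x_kf,x_kf)=(f,f)+(\partial_kf,\partial_kf)$.

Let $U=A^{1/2}X$ and $f(x)=\mathbb E\,e^{x\cdot U}$. Expanding the exponential gives

$$
(f,f)=1+\mathcal E,\qquad (f-1,f-1)=\mathcal E,\qquad \sum_k(\partial_kf,\partial_kf)=N,
$$

$$
\langle U_k^2\rangle=(\partial_k^2f,f)=(\partial_kf,x_kf),\qquad\langle U_k\rangle-\mathbb EU_k=(\partial_kf,f-1).
$$

By Cauchy–Schwarz,

$$
\langle|X|^2\rangle\le C\sqrt{N\big(N+d(1+\mathcal E)\big)},\qquad|\langle X\rangle-m|\le C\sqrt{\mathcal EN}\le CN. \tag{C.2}
$$

**Step 2: a Łojasiewicz inequality.** Since $N=\langle X\cdot b\rangle$, we have $N^2\le\mathcal D\,\langle|X|^2\rangle$. By (C.1), (C.2) and the bound on $\mathcal E$,

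$$
\mathcal D\ge c\min(N,N^{3/2})\ge c\,\mathcal E^{3/2}.
$$

This has three consequences.

- The energy decays: $\mathcal E(t)\le C(1+t)^{-2}$.
- While $\mathcal E>0$, we have $-\frac{d}{dt}\mathcal E^{1/4}\ge c\sqrt{\mathcal D}$. If $\mathcal E$ vanishes, the solution is the stationary measure $\delta_0$. So $\int_0^\infty\sqrt{\mathcal D}\,dt\le C$.
- We have $N\le C(\mathcal D+\sqrt{\mathcal D})$.

Also, $A\langle X\rangle=\langle b\rangle$ has norm at most $\sqrt{(1+\mathcal E)\mathcal D}$. So (C.2) gives $|m|\le C(\mathcal D+\sqrt{\mathcal D})$. With (C.1), we conclude that

$$
\int_0^\infty\big(|m|+M^2\big)\,dt\le C. \tag{C.3}
$$

**Step 3: the support.** We now omit the subscript $S_t\mu$. The field $b$ is monotone, a fact also used in [8, 13], and $b(0)=Am$. Along a characteristic,

$$
\tfrac12\tfrac{d}{dt}|x|^2=-x\cdot b(x)\le-x\cdot Am .
$$

By (C.3), the support stays in a fixed ball $B_{R'}$.

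**Step 4: the bound on $q$.** For $x,y\in B_{R'}$ we have $G(x,y)/Z(x)\le C$. So the attention measure of $x$ has second moment at most $CM$. The first two derivatives of $b$ are, up to factors of $A$, the second and third central moments of this measure. They are therefore bounded by $CM$ on $B_{R'}$. It follows that

$$
b(y)=Am+\nabla b(0)\,y+r(y),\qquad\|\nabla b(0)\|\le CM,\qquad|r(y)|\le CM|y|^2 .
$$

Apply $P$, using $P\,\mathrm{id}=A^{-1}b$ and $|b|\le C(|m|+M)$ on $B_{R'}$:

$$
|Pb(x)|\le C|m|+CM(|m|+M)+CM^2\le C\big(|m|+M^2\big).
$$

Hence $\sup_{B_{R'}}|q|\le C(|m|+M^2)$, and (C.3) completes the proof. $\square$
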